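# Coinductive Uniform Proofs with First-Order Quantifiers Need False Lemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coinductive uniform proofs derive goals from Horn clause programs by way of coinductively proven lemmas. Komendantskaya and Li showed that lemmas shaped like Horn clauses are true in the coinductive model. We show that this fails for nested implications, and that the false lemmas cannot be discarded. We give an explicit program and a true, provable ground atom such that every proof of it, with guarded terms and quantifiers over individuals, uses a false lemma. A non-explicit variant allows arbitrary fixed-point terms.

The result is sharp in three respects. One false lemma always suffices. None is needed for programs without overlapping heads or existential variables. None is needed if the new lemmas may quantify over all functions, provided some predicate is neither empty nor full.

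## 1 Introduction

The coinductive model of a set of Horn clauses is the largest set of finite and infinite ground atoms in which every atom is supported by a clause. Komendantskaya and Li [7] introduced *coinductive uniform proofs* to reason about this model. Their rule CO-FIX proves a lemma by assuming it, on condition that the proof first resolves with a program clause. Proven lemmas are then added to the program and used to derive goals.

They justify this method in two steps. A proven lemma that has the shape of a Horn clause, an *H-formula*, is true in the model [7, Theorem 1]. Adding suitable instances of it therefore leaves the model unchanged [7, Theorem 2].

The restriction to H-formulae is presented there as no loss of generality. However, the hereditary Harrop calculi *co-fohh* and *co-hohh* also admit lemmas with nested implications. Consider the program whose only clause is

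(0) $B\supset A$.

Its model is empty, and yet CO-FIX proves $(A\supset B)\supset A$. Assume $A\supset B$ and resolve the goal $A$ with (0). The new goal $B$ reduces to $A$ by the assumption, and the coinductive hypothesis closes the proof. In the empty model $A\supset B$ is true and $A$ is false, so the lemma is false.

Atoms derived from such lemmas are nevertheless true. One might thus expect false lemmas to be a harmless surplus, which a more careful rule would exclude. *Can every provable atom be proven from true lemmas alone?* We show that the answer is negative.

- We determine where soundness stops. All provable lemmas of a program are true exactly when all ground instances of its clause heads are true. Otherwise there is a false lemma with two nested implications (Theorem 1).
- Our main result is a program of 23 clauses and a ground atom provable in *co-fohh*, such that every proof with guarded terms and quantifiers over individuals uses a false lemma. A variant, which we do not make explicit, allows arbitrary fixed-point terms (Theorem 2). Hence any restriction of *co-fohh* that makes all its lemmas true loses a ground atom.
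- We show that this is sharp (Theorem 3). One false lemma is always enough, and none is needed if all clauses are invertible in the model. Quantifiers over all functions also remove the need, provided some predicate is neither empty nor full.

The closest earlier lower bound is due to Komendantskaya, Rozplokhas and Basold [8], who show that some atoms cannot be proven without a lemma. The lemma in their example is true. In our example no collection of true lemmas suffices, whatever their number, size or nesting.

Section 2 fixes the calculus, and Section 3 treats soundness. Section 4 gives the main example, Section 5 shows that it is sharp, and Section 6 discusses related work. The two longer proofs are in the appendices.

## 2 Preliminaries, Proofs with Lemmas

Fix a first-order signature with at least one constant. A *term* is a simply typed λ-term with *fix* whose type, and the type of whose free variables, is the type $\iota$ of individuals. We do not require guardedness.

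A term denotes a finite or infinite first-order tree: its Böhm tree, with any undefined leaves replaced by a fixed constant. Denotation commutes with substitution and is invariant under the conversion $=_{fix\beta}$. For guarded terms it is the tree used in [7].

A *program* $P$ is a finite set of first-order Horn clauses. We write $\mathcal H$ for the set of finite and infinite closed trees, $\mathcal T$ for the immediate consequence operator of $P$, and $\mathcal M$ for its greatest fixed point. A closed formula is *true* if it holds classically in $\mathcal M$, with quantifiers ranging over $\mathcal H$.

*Formulae* are the core formulae of [7]:
$$D::=A\mid D\wedge D\mid D\supset D\mid \forall x\,D .$$
These are the formulae to which CO-FIX applies. **Quantifiers range over individuals**, except in Theorem 3(c). Atoms have *order* 0, the connectives $\wedge$ and $\forall$ take the maximum order of their parts, and
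$$\mathrm{ord}(H\supset D)=\max(\mathrm{ord}\,H+1,\ \mathrm{ord}\,D).$$
Thus H-formulae have order at most 1.

An *instance* of a formula is a pair $(\bar H;B)$, consisting of a list of *premises* and an atomic *conclusion*.

- An atom $B$ has the instance $(\,;B)$.
- The instances of $D\wedge D'$ are those of $D$ and those of $D'$.
- The instances of $H\supset D$ are those of $D$, with $H$ added to the premises.
- The instances of $\forall x\,D$ are those of the formulae $D[x:=t]$.

An instance is *generic* if the terms $t$ used are distinct fresh variables. Grouping consecutive left rules and consecutive right rules, the calculus of [7] reads as follows.

> **RIGHT.** $\Gamma\vdash D$, for non-atomic $D$, if $\Gamma,\bar H\vdash B$ for each generic instance $(\bar H;B)$ of $D$.
>
> **DECIDE.** $\Gamma\vdash B$ if some member of $\Gamma$ has an instance $(\bar G;B')$ with $B'=_{fix\beta}B$ and $\Gamma\vdash G$ for all $G\in\bar G$.
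>
> **CO-FIX.** $\Gamma\looparrowright L$ if, for each generic instance $(\bar H;B)$ of $L$, some member of $\Gamma$ (the *guard*) has an instance $(\bar G;B')$ with $B'=_{fix\beta}B$ and $\Gamma,L,\bar H\vdash G$ for all $G\in\bar G$.

**Definition 1.** Let $\Gamma_0$ be a set of closed formulae. A sequence $L_1,\dots,L_m$ of closed formulae is a *lemma sequence* over $\Gamma_0$ if $\Gamma_{i-1}\looparrowright L_i$ for each $i$, where $\Gamma_i=\Gamma_0\cup\{L_1,\dots,L_i\}$. A *proof* of a closed formula $D$ from $P$ is a lemma sequence over $P$ together with a derivation of $\Gamma_m\vdash D$.

Earlier lemmas may serve as guards here. This only strengthens our lower bound, since the proof we exhibit uses program clauses as guards.

We shall also use *tree proofs*, in which terms are arbitrary trees with finitely many variables and conversion is equality. Replacing terms by their denotations turns a proof into a tree proof. The next two lemmas hold for both kinds of proof. They also hold within any class of terms that contains the first-order terms and is closed under substitution.

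**Lemma 1 (cf. [9]).** *The relation $\vdash$ admits identity, weakening, substitution and cut. Hence it is derivability in minimal logic modulo conversion.*

*Proof.* The first three properties are routine inductions. For cut, let $\Gamma\vdash D$ and $\Gamma,D\vdash G$. We use induction on the number of connectives in $D$, and then on the second derivation.

The only case of interest is DECIDE on an instance $(\bar G;B')$ of $D$. The inner induction removes $D$ from the derivations of the premises $\bar G$. Substitution in the derivation of $D$ gives $\Gamma,\bar G\vdash B'$. The outer induction then removes $\bar G$. ∎

**Lemma 2 (Unfolding).** *Let $L_1,\dots,L_m$ be a lemma sequence over $\Gamma_0$, and let $\Gamma_m\vdash B$ for a closed atom $B$. Then some member of $\Gamma_0$ has a closed instance whose conclusion is convertible to $B$ and whose premises are derivable from $\Gamma_m$.*

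*Proof.* By DECIDE, some member of $\Gamma_m$ has such an instance, possibly open. Suppose that member is $L_i$. The instance is then $(\bar H\sigma;B_0\sigma)$ for a generic instance $(\bar H;B_0)$ and a substitution $\sigma$.

The CO-FIX step for $L_i$ supplies a guard in $\Gamma_{i-1}$. It has an instance $(\bar G;B_1)$ such that $B_1$ is convertible to $B_0$, and $\Gamma_i,\bar H\vdash G$ for all $G\in\bar G$. Apply $\sigma$ and cut the premises $\bar H\sigma$. This shows that $(\bar G\sigma;B_1\sigma)$ is a suitable instance of a member of $\Gamma_{i-1}$.

Repeating the step, we reach $\Gamma_0$. Finally, substitute a constant for any remaining free variables. ∎

## 3 The Limit of Soundness

The following is essentially the soundness result of [7, 1]. We include a proof because we need it for unrestricted terms and in the presence of false lemmas.

**Proposition 1.** *Every closed formula of order at most 1 that has a proof, or a tree proof, from $P$ is true.*

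*Proof.* Work with tree proofs. Let $\Gamma_0$ consist of $P$ and all true closed formulae of order 0. The given lemmas also form a lemma sequence over $\Gamma_0$. Let $I$ be the set of closed atoms derivable from $\Gamma_m$, so that $\mathcal M\subseteq I$.

By Lemma 2, each member of $I$ lies in $\mathcal T(I)$ or in $\mathcal M$. Since $\mathcal M=\mathcal T(\mathcal M)\subseteq\mathcal T(I)$, we get $I\subseteq\mathcal T(I)$. Hence $I=\mathcal M$.

Now take a closed instance, with true premises, of the proven formula. The premises have order 0, so they belong to $\Gamma_0$. The conclusion is therefore in $I$, and so it is true. ∎

At order 2, soundness survives only for degenerate programs.

**Theorem 1 (Limit of soundness).** *All lemmas in all lemma sequences over $P$ are true if and only if every instance over $\mathcal H$ of every clause head of $P$ is true. If this fails, then $P\looparrowright K$ in co-fohh for a false formula $K$ of order 2.*

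*Proof.* By induction along a lemma sequence, every conclusion of a lemma is convertible to an instance of a clause head. If all such instances are true, then so is the lemma.

Conversely, let $\forall\bar x\,(G\supset A)$ be a clause whose head has a false instance. Its body $G$ is not empty, since facts are true. Put
$$K=\forall\bar x\,\big((A\supset G)\supset A\big).$$
To prove $K$, use this clause as the guard. We must derive $G$ from $K$ and $A\supset G$. Together these give $A$, and hence $G$.

At the false instance of $A$, the premise $A\supset G$ is true. So $K$ is false. ∎

## 4 A Goal That Needs a False Lemma

### 4.1 The program

We use constants $0,1$ and unary function symbols $a,b$. Trees are then words over $\{a,b\}$ that are either infinite or end in a constant. All clauses are implicitly universally closed.

The first group of clauses defines doubling, tripling, and two tests.

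(1) $dbl\ 0\ 0$

(2) $dbl\ x\ y\supset dbl\ (ax)\ (a^2y)$

(3) $tpl\ 0\ 0$

(4) $tpl\ x\ y\supset tpl\ (bx)\ (b^3y)$

(5) $dbl\ x\ y\wedge p\ x\supset p\ y$

(6) $dbl\ x\ y\supset p\ (a^3y)$

(7) $tpl\ x\ y\wedge q\ x\supset q\ y$

(8) $tpl\ x\ y\supset q\ (b^2y)$

(9) $tpl\ x\ y\supset q\ (b^4y)$

The second group walks from $a^n0$ to $b^n0$ and back, one letter at a time, and performs one test at each end.

(10) $tpl\ x\ y\supset mv\ (ax)\ (bx)$

(11) $mv\ x\ y\supset mv\ (ax)\ (ay)$

(12) $mv\ x\ y\wedge g\ y\supset g\ x$

(13) $q\ x\wedge h\ x\supset g\ x$

(14) $mv\ x\ y\wedge h\ x\supset h\ y$

(15) $p\ x\wedge g\ x\supset h\ x$

The third group defines the goal, which is $all\ 0$.

(16) $g\ x\supset e\ x\ y$

(17) $e\ x\ y\supset e\ x\ (a^5y)$

(18) $e\ x\ x\supset e\ x\ 0$

(19) $e\ x\ 0\wedge all\ (a^5x)\supset all\ x$

(20) $u\supset all\ x$

It remains to define the proposition $u$. Let $Z$ be the set of finite words ending in $0$. An *escape program* is a program over $u$ and fresh predicates in which $u$ is true and no true atom has an argument in $Z$. Our explicit choice is the following.

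(21) $mu\ x\ y\supset mu\ (ax)\ (aby)$

(22) $mu\ x\ y\supset mu\ (bx)\ (bay)$

(23) $mu\ x\ x\supset u$

We shall see that $u$ is true but unprovable. Clause (20) thus makes $all$ hold everywhere in the model without helping any proof. As a result, a true lemma cannot use $all$ to single out the words $a^{5k}0$.

Call a term *rational* if it denotes a finite or ultimately periodic word. Rational terms are closed under substitution. They include the first-order terms and the guarded full terms of [7], since over this signature a guarded fixed point denotes $a^\omega$ or $b^\omega$.

**Theorem 2 (False lemmas are necessary).**

*(a) Let $P$ consist of clauses (1)–(23). The atom $all\ 0$ is true and has a co-fohh proof with two lemmas of order 2. Every proof of it whose terms are rational contains a false lemma.*

*(b) There is an escape program such that, with it in place of (21)–(23), the same holds with no restriction on terms.*

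We prepare the proof with three lemmas.

### 4.2 The model

Write $\langle i,j\rangle$ for $a^ib^j0$, and call it a *grid word* of *level* $i+j$. Let $F$ be the set of all powers of 2 and all powers of 3, including 1.

**Lemma 3.** *For clauses (1)–(20) together with any escape program, $\mathcal M$ has the following properties.*

1. *None of $dbl$, $tpl$, $mv$ relates a word in $Z$ to a word outside $Z$. On $Z$ they are the graphs of*
$$\langle m,0\rangle\mapsto\langle 2m,0\rangle,\qquad \langle 0,m\rangle\mapsto\langle 0,3m\rangle,\qquad \langle i+1,j\rangle\mapsto\langle i,j+1\rangle .$$
2. *On $Z$, the predicate $p$ holds exactly at the words $\langle m,0\rangle$ with $m$ not a power of 2. The predicate $q$ holds exactly at the words $\langle 0,m\rangle$ with $m$ not a power of 3.*
3. *On $Z$, both $g$ and $h$ hold exactly at the grid words whose level is not in $F$.*
4. *The predicate $all$ holds everywhere, and for all $x,y\in\mathcal H$,*
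$$e\ x\ y\iff g\ x\ \text{ or }\ y=a^\omega.\tag{$*$}$$

*Proof.* Item 1 follows by unfolding the clauses. Any further pairs in these relations consist of two infinite words.

For item 2, clause (6) gives $p$ at odd $m\ge3$, and no clause applies at $m=1$. Clause (5) reduces even $m$ to $m/2$, and is a loop at $m=0$. The argument for $q$ is the same.

For item 3, the side conditions of (12)–(15) force a head argument in $Z$ to be a grid word. The atom $g\,\langle i,j\rangle$ can use only (12) if $i>0$, and only (13) if $i=0$. Likewise $h\,\langle i,j\rangle$ can use only (14) if $j>0$, and only (15) if $j=0$. So the $g$- and $h$-atoms of level $n$ form one cycle, whose side conditions are $p\,\langle n,0\rangle$ and $q\,\langle 0,n\rangle$.

In item 4, the claim about $all$ follows from (20). The right-to-left direction of $(*)$ follows from (16) and (17). Note also that $g\ a^\omega$ is true, by (11) and (12).

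Suppose now that $e\ x\ y$ is true, $g\ x$ is false and $y\ne a^\omega$. After finitely many uses of (17), the derivation must use (18). So $y$ has the form $a^{5k}0$, and $e\ x\ x$ is true. Since $x\neq a^\omega$, the same argument shows that $x$ has the form $a^{5k'}0$. No multiple of 5 lies in $F$, so $g\ x$ is true, a contradiction. ∎

**Lemma 4 (Escape).**

*(a) Clauses (21)–(23) form an escape program, and $u$ has no proof from (1)–(23) with rational terms.*

*(b) There is an escape program $E$ such that $u$ has no proof from (1)–(20) and $E$.*

*Proof.* (a) The atom $mu\ x\ y$ is true exactly when $x$ is infinite and $y$ is its image under the morphism $a\mapsto ab$, $b\mapsto ba$. The fixed points of this morphism are the two Thue–Morse words. Hence $u$ is true.

By Lemma 2, a proof of $u$ with rational terms gives a proof of $mu\ t\ t$ for a closed rational term $t$. This atom is true by Proposition 1. But the Thue–Morse words are not ultimately periodic [12].

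(b) Take a deterministic two-counter machine with a binary predicate $s_i$ for each state, and represent the counter value $n$ by $a^n1$. An increment of the first counter gives the clause
$$s_j\ (ax)\ y\supset s_i\ x\ y.$$
A test-and-decrement gives the clauses
$$s_j\ 1\ y\supset s_i\ 1\ y\qquad\text{and}\qquad s_k\ x\ y\supset s_i\ (ax)\ y.$$
The second counter is treated symmetrically, and the halting state has no clause. To each of these bodies add $num\ z$ for every variable $z$ of the clause. Finally add the clauses $num\ 1$, $\ num\ x\supset num\ (ax)$, and $s_0\ 1\ 1\supset u$.

No true atom of this program has an argument in $Z$. The atom $u$ is true exactly when the machine, started with empty counters, runs forever.

The machines for which $u$ has a proof form a recursively enumerable set, because conversion is recursively enumerable. By Proposition 1, all of them run forever. The set of machines that run forever is not recursively enumerable [10]. So for one of them $u$ has no proof. ∎

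For $n\notin F$, let $\mathcal M_n$ be obtained from $\mathcal M$ as follows. Make $g$ and $h$ false at all grid words of level $n$, and redefine $e$ by $(*)$ from the new $g$. Everything else, including the universe and the function symbols, is unchanged.

**Lemma 5 (Locality).** *Let $\theta$ be a first-order sentence, with equality and with parameters from $\mathcal H$, that is true in $\mathcal M$. Then $\theta$ is true in $\mathcal M_n$ for some positive multiple $n$ of 5.*

*Proof (Sketch).* We choose $n$ so that the end $\langle n,0\rangle$ of the altered level looks locally like that end of a level $3^t$. Such a level is false for a reason visible only at its other end. Symmetrically, the end $\langle 0,n\rangle$ is made to look like that end of a level $2^t$. By Hanf's theorem, $\theta$ cannot detect that both tests succeed on the same false level. The full proof is in Appendix A. ∎

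### 4.3 Proof of Theorem 2

*The goal is provable.* Put $N(x)=\forall z\,(e\ z\ 0\supset e\ z\ x)$. Then $N(0)$ is derivable, and clause (17) gives $P,N(x)\vdash N(a^5x)$. Take the lemmas
$$L_1=\forall x\,(N(x)\supset e\ x\ 0),\qquad L_2=\forall x\,(N(x)\supset all\ x).$$

For $L_1$, use (18) as the guard. The subgoal $e\ x\ x$ follows from $N(x)$ and $e\ x\ 0$. The latter follows from $N(x)$ and the coinductive hypothesis.

For $L_2$, use (19) as the guard. The subgoal $e\ x\ 0$ follows from $L_1$. The subgoal $all\ (a^5x)$ follows from $N(a^5x)$ and the coinductive hypothesis.

Finally, $L_2$ and $N(0)$ give $all\ 0$. Observe that $L_1$ is false: by $(*)$, $N(x)$ holds everywhere, whereas $e\ (a0)\ 0$ fails.

*Every proof has a false lemma.* Use the escape program of Lemma 4(a) or 4(b), respectively. Suppose that $all\ 0$ has a proof of the permitted kind whose lemmas are all true. Let $\Gamma$ consist of the program and these lemmas.

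By Lemma 4, $\Gamma\nvdash u$. So if $\Gamma\vdash all\ (a^{5k}0)$, the clause supplied by Lemma 2 is (19), not (20). This gives
$$\Gamma\vdash e\ (a^{5k}0)\ 0\qquad\text{and}\qquad\Gamma\vdash all\ (a^{5k+5}0).$$
By induction, $\Gamma\vdash e\ (a^n0)\ 0$ for every multiple $n$ of 5.

Over our signature, a term denotes either a closed word or a finite word followed by a variable. The conjunction of $\Gamma$ is therefore a first-order sentence with parameters, and it is true in $\mathcal M$. By Lemma 5, it is true in $\mathcal M_n$ for some positive multiple $n$ of 5.

The rules RIGHT and DECIDE are classically sound in $\mathcal M_n$. Hence $e\ (a^n0)\ 0$ holds in $\mathcal M_n$. This contradicts $(*)$, since $g\ (a^n0)$ is false there. ∎

**Remark 1.** Part (a) remains valid if we add as axioms any finitely many true formulae none of whose conclusions has the predicate $all$ or $u$. Put them in $\Gamma_0$. If $\Gamma\vdash u$, Lemma 2 still yields $\Gamma\vdash mu\ t\ t$, which is impossible because $\Gamma$ is true. The rest of the proof is unchanged. So it does not help to establish facts about the other predicates by induction, or by any other sound method.

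## 5 When False Lemmas Can Be Removed

Call a program *invertible* if, for each clause $\forall\bar x\,(A_1\wedge\dots\wedge A_n\supset A)$, all the converses $\forall\bar x\,(A\supset A_l)$ are true.

Suppose that distinct clause heads have no common instance over $\mathcal H$, and that every variable of a clause occurs in its head. Then the program is invertible, because a true atom has only one possible supporting clause instance. Clauses (3)–(9) of [7] form such a program.

**Theorem 3 (Sharpness).** *Let the closed atom $A_0$ have a proof from $P$.*

*(a) It has a proof with at most one false lemma, and that lemma has order 2.*

*(b) If $P$ is invertible, it has a proof whose lemmas are all true.*

*(c) Suppose that some predicate is neither empty nor full in $\mathcal M$. Then $A_0$ has a co-hohh proof whose lemmas are all true, if the new lemmas may quantify over the types $\iota\to\dots\to\iota$, interpreted as ranging over all functions on $\mathcal H$.*

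*Proof.* Let $L_1,\dots,L_m$ be the given lemmas.

(a) If one of them is false, Theorem 1 supplies a false formula $K$ of order 2 with $P\looparrowright K$. Use the sequence
$$K,\quad K\supset L_1,\quad\dots,\quad K\supset L_m.$$
Each use of $L_i$ becomes a use of $K\supset L_i$, whose extra premise is available. All lemmas after the first are true, since $K$ is false.

(b) Let $\theta$ be the conjunction of $A_0$ and all converses of clauses. It is true, by invertibility and Proposition 1. Obtain $D^\circ$ from $D$ by replacing each atom $B$ by
$$B^\circ=(\theta\supset B)\supset B.$$
Each $B^\circ$ is true under every valuation. Hence every $L_i^\circ$ is true.

Consider a clause instance with head $B$ and a body atom $A_l$. Since $\theta$ contains the converse, $\theta\supset B$ entails $\theta\supset A_l$. Therefore
$$\theta\supset B,\ A_l^\circ\ \vdash\ A_l.\tag{$\dagger$}$$
It follows that $P\vdash C^\circ$ for every clause $C$. Minimal logic is closed under replacing predicates by formulae. So by cut, every sequent of the given proof stays derivable when we translate all its formulae except the program clauses.

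It remains to check the CO-FIX steps. A generic instance of $L_i^\circ$ has the form $(\bar H^\circ,\ \theta\supset B;\ B)$. There are two cases.

- If the original guard was a lemma $L_j$, with instance $(\bar G;B')$, use the instance $(\bar G^\circ,\ \theta\supset B';\ B')$ of $L_j^\circ$. All its premises are derivable.
- If the original guard was a clause, use the same clause instance. Its body follows by $(\dagger)$.

We thus obtain a proof of $A_0^\circ$. Since $\theta\supset A_0$ is derivable, this gives $A_0$.

(c) The idea is to add to each premise a second-order formula guaranteeing that the premise is derivable. Appendix B gives the details. ∎

## 6 Conclusions, Discussion, Future and Related Work

The truth of provable lemmas, established in [7] for H-formulae, extends to order 1 and in general no further. Nor can it be restored in *co-fohh* by restricting CO-FIX without losing ground atoms. In particular, a lemma discovery procedure that rejects candidates with a counterexample in the model will miss goals that *co-fohh* proves. For invertible programs, Theorem 3(b) shows that no goals are lost.

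Basold, Komendantskaya and Li [1] embed coinductive uniform proofs in an intuitionistic logic with the later modality [11], interpreted over the approximations of the model. Our results are consistent with that semantics. The formula $K$ of Theorem 1 is a form of Löb's axiom, which holds along the approximations but need not hold classically in their limit. Theorem 2 shows that this difference affects which ground atoms can be proven.

Corecursive type class resolution [5] uses Horn lemmas, whose truth in the greatest Herbrand model over finite terms is shown in [4]. Theorem 2(b) holds for that model too, for proofs in *co-fohh*. The argument is the same, with infinite words omitted.

Three ingredients of our construction have classical sources. Wand [13] proved Hoare logic incomplete by means of a structure in which a needed invariant is not first-order definable. Using Hanf's theorem to hide a global property along a long path is standard in finite model theory [3, 2]. Using an inductive formula such as $N(x)$ in place of a missing induction rule is the method of definable cuts [6].

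Several questions remain. Our program has both overlapping heads and existential variables, and we do not know whether overlapping heads alone can force a false lemma. We have also considered only the lemmas that the uniform calculi admit. Cut formulae containing $\exists$ or $\vee$ would need a separate analysis.

## Appendix A. Full Proof of Lemma 5

The *Gaifman graph* of a relational structure joins elements that occur together in a tuple of some relation. The *$r$-type* of an element is the isomorphism type of the substructure induced on its ball of radius $r$, with the centre marked. Write $\equiv_k$ for agreement on all sentences of quantifier rank at most $k$. We use two standard facts [2, Chapter 2].

- Disjoint unions preserve $\equiv_k$.
- **Hanf's theorem.** Take two structures of bounded degree over a finite relational signature, and let $r=3^k$. If every $r$-type occurs equally often in the two structures, or infinitely often in both, then they are $\equiv_k$-equivalent.

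### Analysis

**1.** Eliminate $e$ from $\theta$ using $(*)$, and replace $all$ and $u$ by truth. Replace function symbols by their graphs, and name constants and parameters by singleton predicates. These steps are valid in $\mathcal M$ and in every $\mathcal M_n$. Let $k$ be the quantifier rank of the resulting sentence, and put $r=3^k$ and $\rho=4r$.

**2.** No remaining relation links $Z$ to its complement, by Lemma 3 and the definition of an escape program. The structures $\mathcal M$ and $\mathcal M_n$ agree on that complement. Let $S$ and $S_n$ be their restrictions to $Z$. It suffices to arrange $S\equiv_k S_n$.

These two structures have the same Gaifman graph. Its degree is bounded, because every binary relation on $Z$ is an injective partial function.

**3.** The edges between grid words are those of Lemma 3(1), together with
$$a:\langle i,j\rangle\mapsto\langle i+1,j\rangle,\qquad b:\langle 0,j\rangle\mapsto\langle 0,j+1\rangle.$$
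Every other word of $Z$ is uniquely of the form $wb\langle i,j\rangle$ with $i\ge1$. So a full binary tree *hangs* from each grid word with $i\geq 1$. These trees carry only $a$- and $b$-edges and, possibly, names of parameters.

### Construction

**4.** For $\beta\in\{2,3\}$ define
$$\Lambda_\beta(n)=\{m\in\mathbb N:\ |m-\beta^dn|\le3^\rho\text{ for some integer }d\text{ with }|d|\le\rho\}.$$
Let $\gamma$ be the other member of $\{2,3\}$. We claim that infinitely many powers $n'=\gamma^t$, with $t\geq1$, satisfy
$$\Lambda_\beta(n')\cap F=\{n'\}.$$

The number $\alpha=\log_\beta\gamma$ has some distance $\delta>0$ from the integers. Of any two consecutive values of $t$, at least one puts $t\alpha$ at distance at least $\delta/2$ from the integers. For such $t$, the ratio of $\beta^d\gamma^t$ to any power of $\beta$ is bounded away from 1.

The ratio of $\beta^d\gamma^t$ to $\gamma^s$ is $\beta^d\gamma^{t-s}$. As $|d|\le\rho$, this too is bounded away from 1, unless $d=0$ and $s=t$. Both bounds are independent of $t$. So for large $t$ all the corresponding differences exceed $3^\rho$, which proves the claim.

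**5.** By the pigeonhole principle, choose an infinite set $I_\beta$ of these numbers $n'$, all with the same residue $c_\beta$ modulo $\beta^\rho$. The conditions
$$n\equiv c_2\pmod{2^\rho},\qquad n\equiv c_3\pmod{3^\rho},\qquad n\equiv0\pmod5$$
define an infinite arithmetic progression.

Only $O(\log X)$ numbers $n\le X$ have $(\Lambda_2(n)\cup\Lambda_3(n))\cap F\ne\emptyset$. Indeed, only $O(\log X)$ members of $F$ are small enough to matter, and each excludes boundedly many $n$. Hence the progression contains arbitrarily large $n$ with
$$(\Lambda_2(n)\cup\Lambda_3(n))\cap F=\emptyset.$$

**6.** Fix such an $n$, large enough for the following conditions.

- (i) For each $\beta$, the numbers $\beta^dn$ with $|d|\le\rho+1$ exceed $5\cdot3^\rho$ and are more than $5\cdot 3^\rho$ apart.
- (ii) Every named element of $Z$ is, or hangs from, a grid word of level below $\min(\Lambda_2(n)\cup\Lambda_3(n))$.
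- (iii) Every element within distance $r$ of a grid word of level $n$ has, in $S$, an $r$-type that occurs infinitely often in $S$.

Condition (iii) can be met because there are finitely many $r$-types. Only finitely many elements have a type that occurs finitely often, and their balls meet only finitely many levels.

Discard from each $I_\beta$ the numbers below $n$. The remaining numbers also satisfy (i) and (ii).

### Verification

**7.** Let $W_2(n)$ consist of the grid words $\langle i,j\rangle$ with $j\le\rho$ and level in $\Lambda_2(n)$, together with their hanging trees. Define $W_3(n)$ likewise, with $i\le\rho$ and level in $\Lambda_3(n)$. By (i), $W_2(n)$ avoids the axis $i=0$, and $W_3(n)$ avoids the axis $j=0$.

The set $W_2(n)$ contains the $\rho$-ball of $\langle n,0\rangle$. To see this, follow a path from $\langle n,0\rangle$, ignoring excursions into hanging trees. Each step changes $j$ by at most 1. It either changes the level by at most 1, or doubles or halves it. So after $t\le\rho$ steps we have $j\le t$, and the level is within $3^t$ of some $2^dn$ with $|d|\le t$.

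In the same way, $W_3(n)$ contains the $\rho$-ball of $\langle0,n\rangle$. Both statements also hold with $n'\in I_\beta$ in place of $n$.

**8.** For $n'\in I_\beta$, the substructure of $S_n$ on $W_\beta(n)$ is isomorphic to the substructure of $S$ on $W_\beta(n')$. The isomorphism shifts the levels near $\beta^dn$ by $\beta^d(n'-n)$, which is an integer by step 5. It keeps $j$ fixed if $\beta=2$, keeps $i$ fixed if $\beta=3$, and carries hanging trees along. We check that it preserves and reflects every relation.

- The $a$-, $b$- and $mv$-edges change the level by at most 1. By (i), the two ends of such an edge receive the same shift.
- Suppose $m_2=\beta m_1$, where $m_1$ is near $\beta^{d_1}n$ and $m_2$ is near $\beta^{d_2}n$. Then $|\beta^{d_1+1}n-\beta^{d_2}n|\le4\cdot3^\rho$, so $d_2=d_1+1$ by (i). The two shifts are thus in ratio $\beta$. This handles $dbl$ for $\beta=2$ and $tpl$ for $\beta=3$, and the same argument applies to the inverse map. The other of these two relations does not occur.
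- No level on either side is a power of $\beta$. So the test belonging to the axis present ($p$ for $\beta=2$, $q$ for $\beta=3$) holds at all its points. The other test holds nowhere.
- In $S_n$, the predicates $g$ and $h$ hold at all grid words of $W_\beta(n)$ except those of level $n$. In $S$, they hold at all grid words of $W_\beta(n')$ except those of level $n'$.
- By (ii), neither side contains a named element.

Consequently, the $\rho$-types of $\langle n,0\rangle$ and $\langle0,n\rangle$ in $S_n$ each occur infinitely often in $S$.

**9.** Let $v$ be an element whose $r$-type differs between $S$ and $S_n$. Then $v$ lies within distance $r$ of some $\langle i,j\rangle$ of level $n$, so there are only finitely many such $v$. We show that the $r$-type of $v$ in $S_n$ occurs infinitely often in $S$.

If $j\le2r$, then $\langle i,j\rangle$ is at most $2r$ edges of $mv$ away from $\langle n,0\rangle$. The $r$-ball of $v$ then lies inside the $\rho$-ball of $\langle n,0\rangle$, and step 8 applies. The case $i\le2r$ is symmetric.

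Otherwise $i,j>2r$. The $2r$-ball of $\langle i,j\rangle$ then meets neither axis and contains only levels within $2r$ of $n$. For every $n'\in I_2$, translation maps this ball in $S_n$ isomorphically onto the $2r$-ball of $\langle i+n'-n,j\rangle$ in $S$. This again gives infinitely many occurrences.

**10.** Only finitely many elements change their $r$-type. By (iii) and step 9, their old and new types all occur infinitely often in $S$, and hence also in $S_n$. Every other type occurs equally often in the two structures. Hanf's theorem gives $S\equiv_kS_n$, so $\theta$ holds in $\mathcal M_n$. ∎

## Appendix B. Full Proof of Theorem 3(c)

Let $\Gamma$ consist of $P$ and the given lemmas. Every sequent of the given proof has the form $\Gamma',\Delta\vdash G$. Here $\Gamma'\subseteq\Gamma$ includes any coinductive hypothesis, and $\Delta$ lists the premises assumed locally.

Each formula in the proof arises as $\varphi\sigma$, where $\varphi$ is a subformula of $A_0$ or of a member of $\Gamma$, and $\sigma$ is a substitution. We regard formulae as annotated with $\varphi$ and $\sigma$. Call a closed formula over trees *good* if it is derivable from $\Gamma$ by a tree proof. Good atoms are true, by Proposition 1.

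### Construction

Let $R$ be a predicate that is neither empty nor full, and let $l$ be its arity. For each subformula $\varphi$, with free variables $\bar x$, take fresh function variables $f_\varphi^1,\dots,f_\varphi^l$ and put
$$X(\varphi\sigma)=R\ (f_\varphi^1\ \bar x\sigma)\ \cdots\ (f_\varphi^l\ \bar x\sigma).$$
As these variables range over all functions, the atom defines every relation on the values of $\bar x$.

For each sequent of the proof, with free individual variables $\bar c$, form the formula
$$\forall\bar c\,\Big(\bigwedge_{H\in\Delta}X(H)\supset X(G)\Big),$$
omitting the implication if $\Delta$ is empty. Let $\theta$ be the conjunction of these finitely many formulae. With $\bar f$ listing all the function variables, put
$$V(G)=\forall\bar f\,(\theta\supset X(G)).$$

Define a translation $D^*$ that fixes atoms, commutes with $\wedge$ and $\forall$, and satisfies
$$(H\supset D)^*=V(H)\supset(H^*\supset D^*).$$
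The new lemmas are $L_1^*,\dots,L_m^*$. No function variable occurs under *fix*, so their meaning is well defined.

### Verification

**1.** For each sequent of the given proof, $V(\Delta)\vdash V(G)$. To derive this, introduce $\bar f$ and $\theta$, obtain $X(H)$ from $V(H)$ for each $H\in\Delta$, and apply the appropriate conjunct of $\theta$.

**2.** If $V(G)$ is true under a valuation, then the corresponding closed form of $G$ is good. Choose $\bar f$ so that each $X(\varphi)$ defines the set of values of $\bar x$ for which $\varphi$ is good. By substitution and cut, this choice makes $\theta$ true. Hence $X(G)$ is true under it.

**3.** If $D$ is good under a valuation, then $D^*$ is true under that valuation. We use induction on $D$. Good atoms are true, and goodness passes to conjuncts and to instances of a universal formula.

For $H\supset D$, suppose that $V(H)$ is true. Then $H$ is good by step 2, so $D$ is good, and so $D^*$ is true.

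Each $L_i$ belongs to $\Gamma$ and is therefore good. Hence each $L_i^*$ is true.

**4.** For each sequent $\Gamma',\Delta\vdash G$, the formula $G^*$ is derivable from $P$, the translated lemmas of $\Gamma'$, $\Delta^*$ and $V(\Delta)$. We use induction on the derivation.

The instances of $D^*$ are those of $D$, with each premise $H$ replaced by the two premises $V(H)$ and $H^*$. This settles RIGHT.

For DECIDE on a lemma or a local premise, use the corresponding instance of its translation. Its premises $V(G')$ are derivable by step 1, and its premises $G'^*$ by the induction hypothesis. For DECIDE on a program clause, use the clause itself, since the translation fixes its body.

**5.** The argument for DECIDE applies equally to the guard of each CO-FIX step. So $L_1^*,\dots,L_m^*$ is a lemma sequence over $P$ in *co-hohh*. By step 4 it proves $A_0^*=A_0$, and by step 3 all its lemmas are true. ∎
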